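\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{myexample}{Example}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{Fixed-Time Stabilizability and the Minimal Growth Rate of\\ Large Random Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
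\maketitle

\begin{abstract}
In this paper, we determine how fast a large random switched linear system can be stabilized against worst-case switching. The system evolves in discrete time and has $n$ states, $m$ inputs and a fixed number $M\ge2$ of modes. Its matrices are drawn once, with i.i.d.\ entries $\xi/\sqrt n$, where $\xi$ has mean zero, variance one and a finite fifth moment. We let $n\to\infty$ with $m/n\to\alpha>0$. Under arbitrary switching, we prove that the minimal growth rate converges in probability to $\sqrt{\max\{0,1-\alpha/\alpha_c\}}$, where $\alpha_c=1-1/M$ for mode-dependent feedback and $\alpha_c=M-1$ for mode-independent feedback. We also treat every closed, shift-invariant class of switching signals, with controllers that remember the past modes. Each class has a critical ratio $\alpha_c$, determined by a scalar recursion. With probability tending to one, the system is fixed-time stabilizable if $\alpha>\alpha_c$, and its minimal growth rate is bounded away from zero if $\alpha<\alpha_c$. For all but countably many $\alpha$, the rate converges to the value of a variational problem that involves no matrices.
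\end{abstract}

\section{Introduction}
Let $A_1,\dots,A_M\in\R^{n\times n}$ and $B_1,\dots,B_M\in\R^{n\times m}$. This paper is concerned with the switched control system
\begin{equation}\label{eq:sys}
x(t+1)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad t\in\N,
\end{equation}
in which the controller chooses $u$ and an adversary chooses $\sigma:\N\to\cM:=\{1,\dots,M\}$ from a given class $\cS$. The best exponential rate that feedback can guarantee is the \emph{minimal growth rate} $\rho_*$. It was introduced for arbitrary switching in \cite{hu2017,hu2024}, and it reduces to the joint spectral radius \cite{jungers} when there is no input.

For given matrices, upper bounds on $\rho_*$ come from polyhedral, path-dependent or graph-based Lyapunov functions \cite{BMS,LK,DR}, and the LMI hierarchy of \cite{convex} is asymptotically exact. These methods do not tell how the rate depends on the numbers of states, inputs and modes. No tractable formula can be expected for all systems, since the joint spectral radius is already NP-hard to approximate \cite{TB}.

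One value of the rate is well understood. The recent work \cite{source}, which is our starting point, shows that under arbitrary switching $\rho_*=0$ holds exactly when the state can be driven to zero in a fixed time, and it tests this property by a recursion on subspaces. It closes by asking which classes of switching signals allow arbitrarily fast stabilization. (For systems without inputs and with graph constraints, fixed-time stability is decided in \cite{PMJ}.) Counting dimensions in the recursion of \cite{source} suggests that, for matrices with no special structure, the answer depends only on $\cS$ and $m/n$. We prove this for large random systems, away from one critical ratio. We also prove the same for the \emph{value} of $\rho_*$, about which a dimension count says nothing.

Specifically, let the entries be i.i.d., centered, of variance $1/n$ and subject to a moment condition (Assumption~\ref{ass}), and let $m/n\to\alpha>0$. Under arbitrary switching among $M\ge 2$ modes, the mode-dependent and mode-independent rates satisfy
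\begin{equation}\label{eq:headline}
\rho_*^D\longrightarrow\sqrt{\Big(1-\frac{M\alpha}{M-1}\Big)_+},\qquad
\rho_*^I\longrightarrow\sqrt{\Big(1-\frac{\alpha}{M-1}\Big)_+}
\end{equation}
in probability. The infimum defining these rates includes all nonlinear controllers with memory. Thus, in the limit, measuring the active mode is worth exactly a factor $M$ in the number of inputs. The limits \eqref{eq:headline} are a special case of a formula for every closed, shift-invariant class $\cS$, valid for all but countably many $\alpha$. In that formula, the adversary randomizes over $\cS$ so as to make its moves hard to predict. The same notion of predictability gives the threshold for fixed-time stabilization, which answers the question of \cite{source} for large random systems.

Studying stability through random matrices goes back to May \cite{may}. Here only the plant is random, whereas works such as \cite{CM,CMS} fix the plant and randomize the switching. Newman \cite{newman} computed the Lyapunov spectrum of products of independent Gaussian matrices. In our problem the same matrices are reused forever, and both players know them. To our knowledge, the limit of $\rho_*$ has not been determined before. Our probabilistic input is the spectral inclusion theorem of Bandeira, Boedihardjo and van Handel \cite{BBvH}, in the non-Gaussian form of Brailovskaya and van Handel \cite{BvH}. We combine it with Voiculescu's Fock space model \cite{VDN} and a linearization in the manner of \cite{HT}. Variational formulas for norms of free operators go back to Lehner \cite{lehner}. The new ingredients are a dissipation inequality on the tree of switching words, a matching inequality for the adjoint system, and an argument that reaches the infinite horizon at finite $n$.

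Section~\ref{sec:prel} sets up the problem and the tools. Section~\ref{sec:fts} treats fixed-time stabilization, and Section~\ref{sec:rate} computes the limiting rate. Examples are given in Section~\ref{sec:ex} and open questions in Section~\ref{sec:concl}.

\textbf{Notation:} We write $a_+=\max\{a,0\}$, with $1/0=\infty$ and $1/\infty=0$. The Euclidean or Hilbert norm is $\|\cdot\|$, and $A^*$ is the adjoint of $A$. The length of a word $v$ is $|v|$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $n\to\infty$.

\section{Preliminaries}\label{sec:prel}

\subsection{Switching Classes and Growth Rates}
Throughout, $\cS\subseteq\cM^{\N}$ is nonempty, closed in the product topology, and shift-invariant: $\sigma\in\cS$ implies $\sigma(\cdot+1)\in\cS$. Arbitrary switching, dwell-time constraints and graph constraints are examples.

The finite prefixes of signals in $\cS$ form a tree $\cL$, rooted at the empty word $\emptyset$. By shift invariance, the part of $\cL$ below any node is a copy of a subtree of $\cL$ rooted at $\emptyset$. We group the children of each node into \emph{cells}. In the \emph{mode-dependent case}, each child is a cell by itself. In the \emph{mode-independent case}, all children of a node form one cell. Whenever the letters $v,c,w,j$ occur together, $w=vj$ is a child of $v$ and $c$ is its cell.

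A \emph{controller} chooses $u(t)$ as an arbitrary function of $x(0)$, of $\sigma(0),\dots,\sigma(t-1)$ and, in the mode-dependent case only, of $\sigma(t)$. For a given $x(0)=x_\emptyset$, it thus assigns an input $u_c$ to each cell, and the states are
\begin{equation}\label{eq:tree}
x_w=A_jx_v+B_ju_c .
\end{equation}
All statements below apply to both cases.

\begin{defn}
The \emph{minimal growth rate} $\rho_*$ is the infimum of the $\rho>0$ for which some controller and some $C$ give $\|x(t)\|\le C\rho^t\|x(0)\|$ for all $t$, $x(0)$ and $\sigma\in\cS$. The system is \emph{stabilizable} if $\rho_*<1$. It is \emph{fixed-time stabilizable in $T$ steps} if some controller gives $x(t)=0$ for all $t\ge T$, $x(0)$ and $\sigma\in\cS$.
\end{defn}

\begin{rem}
Under arbitrary switching, static feedback attains the same infimum, by \cite[Theorem~5]{memory} and a rescaling of the $A_j$. In that case $\rho_*$ is the rate $\rho_*^D$ or $\rho_*^I$ of \cite{source}, and by that paper fixed-time stabilization, when possible, is achieved by static linear gains.
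\end{rem}

\begin{assumption}\label{ass}
The number $M$ and the class $\cS$ are fixed, $n\to\infty$, and $m/n\to\alpha\in(0,\infty)$. The entries of all the matrices $\sqrt nA_j$ and $\sqrt nB_j$ are independent copies of a fixed real random variable $\xi$ with $\E\xi=0$, $\E\xi^2=1$ and $\E|\xi|^5<\infty$. In the mode-dependent case, we also allow a single such input matrix $B_1=\dots=B_M$.
\end{assumption}

\subsection{Predictability}
A \emph{switching law} is a probability measure $\pi$ on $\cS$. Nodes and cells are regarded as events, and only those of positive probability are considered. Any choice of transition probabilities $\pi(w|v)$ on $\cL$ defines a law, and the set of laws is weakly compact.

\begin{defn}
The \emph{predictability} of $\pi$ is the function on nodes given by
\begin{equation}\label{eq:q}
q_\emptyset=0,\qquad q_w=\pi(w|v)\,q_v+\pi(w|c).
\end{equation}
We write $q(t)$ for its value at the random node of depth $t$. The \emph{critical ratio} is
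\[
\alpha_c=\sup\{\beta\ge0:\ \text{some law satisfies }\beta q(t)\le1\text{ almost surely for all }t\}.
\]
For $\beta>0$ we also set
\begin{equation}\label{eq:varrho}
Z_T(\pi,\beta)=\E_\pi\prod_{t=1}^T\frac1{(1-\beta q(t))_+},\qquad
Z_T(\beta)=\inf_\pi Z_T(\pi,\beta),\qquad
\varrho(\beta)=\lim_{T\to\infty}Z_T(\beta)^{-1/(2T)} .
\end{equation}
\end{defn}

If $c_0,\dots,c_{t-1}$ are the cells on the path to $w$, then \eqref{eq:q} gives
\begin{equation}\label{eq:qsum}
q_w=\sum_{s=0}^{t-1}\pi(w|c_s).
\end{equation}
Each past input is thus counted with the probability that the controller could assign to the word $w$ when it chose that input. Summing \eqref{eq:q} over a cell also gives
\begin{equation}\label{eq:qcell}
\sum_{w\in c}q_w=\pi(c|v)\,q_v+1 .
\end{equation}

\begin{fact}\label{fact:law}
The limit in \eqref{eq:varrho} exists, lies in $[0,1]$ and is non-increasing in $\beta$. If $0<\rho<\varrho(\beta)$, then some law satisfies $Z_k(\pi,\beta)\le\rho^{-2k}$ for all $k$.
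\end{fact}
\begin{proof}
Conditioning on a node and shifting gives another law on $\cS$. Restarting \eqref{eq:q} from zero at that node can only decrease $q$. Hence $Z_{T+T'}\ge Z_TZ_{T'}\ge1$, and the limit exists by Fekete's lemma. Monotonicity is clear.

Suppose that the last claim fails. Each $Z_k(\cdot,\beta)$ is lower semicontinuous, so by compactness there is $K$ such that every law has $Z_k(\pi,\beta)>\rho^{-2k}$ for some $k\in\{1,\dots,K\}$. Fix $\pi$ and $T\geq K$. Apply this property to $\pi$, then to the conditional laws at the nodes reached, and continue as long as the depth is at most $T-K$. This defines a stopping time $\tau\in(T-K,T]$ with
\[
\E_\pi\Big[\rho^{2\tau}\prod_{t=1}^{\tau}\frac1{(1-\beta q(t))_+}\Big]\ge1 .
\]
All factors of the product are at least one, so $Z_T(\pi,\beta)\ge\rho^{-2(T-K)}$. This gives $\varrho(\beta)\le\rho$, a contradiction.
\end{proof}

\subsection{Free Systems}
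We will prove inequalities for the following operator model and then transfer them to \eqref{eq:sys}.

\begin{defn}
A \emph{free system} consists of complex Hilbert spaces $\cH,\cU$ and isometries $L_j:\cH\oplus\cU\to\cH$, $X_j:\cH\to\cH$ and $Y_j:\cH\to\cU$, $j\in\cM$. We require $X_i^*L_j=0$ for all $i,j$, and $X_i^*X_j=0$ for $i\ne j$. In the mode-independent case we also require $Y_i^*Y_j=0$ for $i\ne j$. The operators $A_j,B_j$ of the free system are defined by
\begin{equation}\label{eq:free}
A_jx+B_ju=L_j(x,u)+X_j^*x+\sqrt\alpha\,Y_j^*u .
\end{equation}
\end{defn}

Consider a fixed finite system of equations $\cG z=0$ in vector unknowns $z=(z_1,\dots,z_k)$, where each block of $\cG$ is, up to sign, one of $0,I,A_j,B_j,A_j^*,B_j^*$. The \emph{profile} of $z$ is $(\|z_1\|^2,\dots,\|z_k\|^2)$.

\begin{lemma}\label{lem:transfer}
Let $F:[0,\infty)^k\to\R$ be continuous and positively homogeneous of some positive degree. Suppose that $F$ is positive at the profile of every nonzero solution of $\cG z=0$ in every free system. Then, under Assumption~\ref{ass}, w.h.p.\ $F$ is positive at the profile of every nonzero solution for the random matrices.
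\end{lemma}

The proof uses the following case of the sharp matrix concentration theorem of \cite[Section~2.3.2]{BvH}. Let $\Gamma=C_0+\sum_i\xi_iC_i$, where the $C_i$ are deterministic self-adjoint $\nu\times\nu$ matrices and the $\xi_i$ are independent and real, with mean zero and variance one. Suppose that, as $\nu\to\infty$, $\|\sum_{i\ge1}C_i^2\|=O(1)$, and that for some $\delta>0$ the norm of the covariance matrix of the entries of $\Gamma$ and the essential supremum of $\max_i\|\xi_iC_i\|$ are both $O(\nu^{-\delta})$. Then, for every $\eps>0$, with probability tending to one,
\begin{equation}\label{eq:incl}
\operatorname{sp}(\Gamma)\subseteq\operatorname{sp}\Big(C_0\otimes I+\sum_iC_i\otimes s_i\Big)+[-\eps,\eps],
\end{equation}
where $(s_i)$ is a free semicircular family. One may take $s_i=\ell_i+\ell_i^*$, where the $\ell_i$ are the creation operators on a full Fock space, which are isometries with mutually orthogonal ranges \cite{VDN}.

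\begin{proof}
\textbf{Step 1: spectral inclusion.} Let $\Gamma$ be a self-adjoint block matrix with a fixed pattern, whose blocks are fixed real multiples of $I,A_j,B_j,A_j^*,B_j^*$. We claim that \eqref{eq:incl} holds. The $C_i$, $i\ge1$, have disjoint supports and $O(1)$ nonzero entries, each of order $n^{-1/2}$. So the covariance has norm $O(1/n)$, and also $\|\sum_{i\geq1} C_i^2\|=O(1)$. W.h.p.\ no $|\xi_i|$ exceeds $n^{9/20}$. The variable $\xi$ truncated at this level has mean $O(n^{-9/5})$ and variance $1-o(1)$. The theorem applies to the standardized truncated variables, and w.h.p.\ the matrix built from them has bounded norm and differs from $\Gamma$ by $o(1)$ in norm. The claim follows.

\textbf{Step 2: separation.} Direct sums and ultraproducts of free systems are free systems. Hence the profiles of unit solutions in free systems form a compact convex subset $\mathcal K$ of the unit simplex, possibly empty. For each point $y$ of the simplex with $F(y)\le0$, there is $b\in\R^k$ such that $b\cdot y<0$ and $b\cdot y'>0$ for all $y'\in\mathcal K$. By compactness, finitely many vectors $b$ serve all such $y$. Fix one of them and let $D=\operatorname{diag}(b_1I,\dots,b_kI)$. It suffices to show that w.h.p.\ $\langle Dz,z\rangle>0$ for all nonzero solutions.

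\textbf{Step 3: coercivity.} Let $\cG_n$ be obtained from the random matrix $\cG$ by replacing each $\xi_i$ with $\ell_i+\ell_i^*$. If $\ell_{hi}$ is the creation operator attached to entry $(h,i)$ of $[A_j\ B_j]$, then this matrix takes the form \eqref{eq:free}, with $m/n$ in place of $\alpha$ and
\[
L_j=n^{-1/2}[\ell_{hi}]_{h\le n,\ i\le n+m},\qquad
X_j^*=n^{-1/2}[\ell_{hi}^*]_{h,i\le n},\qquad
Y_j^*=m^{-1/2}[\ell_{hi}^*]_{h\le n<i}.
\]
These operators satisfy all the relations of a free system, except that $\|X_j^*L_j\|=1/n$. Any ultraproduct along $n\to\infty$ is therefore a free system. We claim that there is an integer $\kappa$ with
\begin{equation}\label{eq:coer}
D+\kappa\,\cG_n^*\cG_n\succeq I/\kappa\qquad\text{for all }n\ge\kappa .
\end{equation}
Otherwise, for each $\kappa$ there are $n\ge\kappa$ and a unit vector $z$ with $\langle Dz,z\rangle+\kappa\|\cG_nz\|^2<1/\kappa$. In the ultraproduct these vectors give a unit solution with $\langle Dz,z\rangle\le0$, contrary to the choice of $b$.

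\textbf{Step 4: linearization.} For $0\le t\le\|D\|$, the random matrix
\[
\Gamma_t=\begin{pmatrix}D+tI&\cG^*\\ \cG&-I/\kappa\end{pmatrix}
\]
has Schur complement $D+tI+\kappa\cG^*\cG$. By \eqref{eq:coer} and the boundedness of $\|\cG_n\|$, the corresponding operator built from $\cG_n$ has an inverse bounded uniformly in $t$ and $n\ge\kappa$. Apply Step~1 on a sufficiently fine finite grid of values of $t$, and use $\|\Gamma_t-\Gamma_{t'}\|\le|t-t'|$. Then w.h.p.\ every $\Gamma_t$ is invertible. So $D+\kappa\cG^*\cG$ has no eigenvalue in $[-\|D\|,0]$, and it is therefore positive definite.
\end{proof}

Our estimates in free systems rest on one elementary inequality.

\begin{fact}\label{fact:key}
Let $V$ be an isometry and $\Pi$ an orthogonal projection with $\Pi V=0$. If $y=Va+z$ and $r\in[0,1]$, then
\[
r\|y\|^2-\|\Pi y\|^2\ge(1-r)\big(r\|a\|^2-\|z\|^2\big).
\]
\end{fact}
\begin{proof}
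Let $b=V^*z$. Then $\Pi y=\Pi z$, $\|y\|^2\ge\|a+b\|^2+\|\Pi z\|^2$ and $\|\Pi z\|^2\le\|z\|^2-\|b\|^2$. The left-hand side is thus at least $r\|a+b\|^2+(1-r)\|b\|^2-(1-r)\|z\|^2$. The first two terms sum to $r(1-r)\|a\|^2+\|ra+b\|^2$.
\end{proof}

\section{Fixed-Time Stabilization}\label{sec:fts}
In this section we show that the state can be driven exactly to zero when $\alpha>\alpha_c$. We first describe $\alpha_c$ by a recursion. For $\beta>0$ and $v\in\cL$, set
\begin{equation}\label{eq:d}
d_v^0=1,\qquad d_v^{k+1}=\min\Big\{1,\ \sum_c\Big(\sum_{w\in c}d_w^k-\beta\Big)_+\Big\}.
\end{equation}
This is the scalar counterpart of the subspace recursions of \cite{source}. If $m=\beta n$ and all subspaces were in general position, the states that can be driven to zero in $k$ steps from $v$ would have codimension $d_v^kn$. We do not assume general position, since the same matrices occur at many nodes.

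\begin{fact}\label{fact:d}
We have $\beta\le\alpha_c$ if and only if $d_\emptyset^T>0$ for all $T$.
\end{fact}
\begin{proof}
Let $\Omega_T$ be the closed set of laws with $\beta q(t)\le1$ almost surely for $t\le T$. By compactness, $\beta\le\alpha_c$ if and only if all $\Omega_T$ are nonempty.

Let $\pi\in\Omega_{T+1}$. Induction from depth $T+1$ upward, using \eqref{eq:qcell}, gives $\beta q_v\le d_v^{T+1-|v|}$. For a node $w$ of depth one and positive probability, shift invariance then gives $d_\emptyset^T\ge d_w^T\ge\beta q_w>0$.

Conversely, suppose that $d_\emptyset^T>0$. Write $d_v=d_v^{T-|v|}$ and $d_c=\sum_{w\in c}d_w$. Up to depth $T$, choose $\pi(c|v)$ proportional to $(d_c-\beta)_+$ and $\pi(w|c)=d_w/d_c$. If $\beta q_v\le d_v$, then $\beta\pi(c|v)q_v\le d_c-\beta$ for each cell of positive probability, and so $\beta q_w\le d_w\le1$. Hence $\pi\in\Omega_T$.
\end{proof}

Next, on a finite subtree of $\cL$, consider the \emph{adjoint system}
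\begin{equation}\label{eq:adj}
p_v=\sum_wA_j^*p_w,\qquad \sum_{w\in c}B_j^*p_w=0,
\end{equation}
imposed at every non-leaf node $v$ and at each cell of its children. Let $\cL_T$ be the tree of nodes of depth at most $T$.

\begin{fact}\label{fact:dual}
Suppose that every solution of \eqref{eq:adj} on $\cL_T$ satisfies $\|p_\emptyset\|\le\gamma\sum_{|w|=T}\|p_w\|$. Then $\rho_*\le\gamma^{1/T}$. If $\gamma=0$, the system is fixed-time stabilizable in $T$ steps.
\end{fact}
\begin{proof}
Choose any vectors $p_w$ at depth $T$, and define the other $p_v$ by the first equation in \eqref{eq:adj}. Along \eqref{eq:tree},
\[
\sum_{|w|=T}\langle p_w,x_w\rangle=\langle p_\emptyset,x_\emptyset\rangle+\sum_c\Big\langle\sum_{w\in c}B_j^*p_w,\,u_c\Big\rangle .
\]
By the duality formula for the distance to a subspace, $\min_u\max_{|w|=T}\|x_w\|$ is the maximum of $\langle p_\emptyset,x_\emptyset\rangle$ over the solutions of \eqref{eq:adj} with $\sum_{|w|=T}\|p_w\|\le1$. It is thus at most $\gamma\|x_\emptyset\|$. A minimizer of least norm is $O(\|x_\emptyset\|)$, and so are the intermediate states. By shift invariance, this strategy can be restarted every $T$ steps.
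\end{proof}

Now consider a solution of \eqref{eq:adj} in a free system, and set
\[
\phi_w=\|L_j^*p_w\|\le\|p_w\|,\qquad P_c=\sum_{w\in c}\|p_w\|^2,\qquad P_v=\sum_cP_c .
\]
Let $g_c$ be the $\cH$-component of $\sum_{w\in c}L_j^*p_w$.

\begin{lemma}
For every non-leaf node $v$ and every cell $c$ of its children,
\begin{equation}\label{eq:cell}
\|g_c\|^2+\alpha P_c\le\Big(\sum_{w\in c}\phi_w\Big)^2,\qquad p_v=\sum_wX_jp_w+\sum_cg_c .
\end{equation}
If moreover $v\ne\emptyset$ and $r\in[0,1]$, then
\begin{equation}\label{eq:node}
\phi_v^2-r\|p_v\|^2\le(1-r)\Big[\Big(\sum_c\|g_c\|\Big)^2-rP_v\Big].
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:free}, $(A_j^*p,B_j^*p)=L_j^*p+(X_jp,\sqrt\alpha\,Y_jp)$. This gives the formula for $p_v$. It also shows that the $\cU$-component of $\sum_{w\in c}L_j^*p_w$ equals $-\sqrt\alpha\sum_{w\in c}Y_jp_w$, whose squared norm is $\alpha P_c$. The triangle inequality completes \eqref{eq:cell}. For \eqref{eq:node}, apply Fact~\ref{fact:key} to the isometry $(p_w)_w\mapsto\sum_wX_jp_w$, with $z=\sum_cg_c$ and $\Pi=L_iL_i^*$, where $i$ is the last letter of $v$.
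\end{proof}

We can now prove the main result of this section. Theorem~\ref{thm:rate} will show that the threshold is sharp.

\begin{thm}\label{thm:fts}
Let Assumption~\ref{ass} hold with $\alpha>\alpha_c$. Then there is $T$, independent of $n$, such that w.h.p.\ system \eqref{eq:sys} is fixed-time stabilizable in $T$ steps.
\end{thm}
\begin{proof}
Take $\beta\in(\alpha_c,\alpha)$. By Fact~\ref{fact:d}, $d_\emptyset^T=0$ for some $T$. Write $d_v=d_v^{T-|v|}$ and $d_c=\sum_{w\in c}d_w$. Let $\cT$ consist of the nodes of $\cL_T$ all of whose strict ancestors have $d<1$. The leaves of $\cT$ have $d_v=1$. Its other nodes keep all their children and have $d_v=\sum_c(d_c-\beta)_+<1$.

Consider a solution of \eqref{eq:adj} on $\cT$ in a free system. We claim that $\phi_v^2\le d_v\|p_v\|^2$ for $v\ne\emptyset$. This is clear at the leaves. If it holds at the children of $v$, then \eqref{eq:cell} and two applications of the Cauchy--Schwarz inequality give
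\begin{equation}\label{eq:sub}
\|g_c\|^2\le(d_c-\alpha)P_c,\qquad\Big(\sum_c\|g_c\|\Big)^2\le d_vP_v .
\end{equation}
The claim at $v$ follows from \eqref{eq:node} with $r=d_v$.

At the root, every cell has $d_c\le\beta<\alpha$. So \eqref{eq:sub} forces $P_\emptyset=0$, and hence $p_\emptyset=0$. If $p_v=0$ at a non-leaf node, then \eqref{eq:cell} and \eqref{eq:sub} give $P_v=\|\sum_cg_c\|^2\le d_vP_v$, so $p$ vanishes at the children of $v$. The whole solution is therefore zero.

Apply Lemma~\ref{lem:transfer} with $F(y)=-\sum_iy_i$. It shows that w.h.p.\ the random adjoint system has no nonzero solution on $\cT$. Every solution on $\cL_T$ restricts to a solution on $\cT$, so it has $p_\emptyset=0$. Fact~\ref{fact:dual} applies with $\gamma=0$.
\end{proof}

\section{Optimal Convergence Rate}\label{sec:rate}
We turn to the value of $\rho_*$. Write $\varrho(\alpha+)=\lim_{\beta\downarrow\alpha}\varrho(\beta)$.

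\begin{thm}\label{thm:rate}
Let Assumption~\ref{ass} hold. For every $\eps>0$, w.h.p.
\[
\varrho(\alpha+)-\eps\le\rho_*\le\varrho(\alpha)+\eps .
\]
In particular, $\rho_*\to\varrho(\alpha)$ in probability whenever $\varrho$ is right-continuous at $\alpha$, which excludes at most countably many values. Moreover, $\varrho(\alpha+)\ge\sqrt{1-\alpha/\alpha_c}>0$ if $\alpha<\alpha_c$.
\end{thm}

For $\alpha\neq\alpha_c$, fixed-time stabilizability and the condition $\rho_*=0$ are thus w.h.p.\ both equivalent to $\alpha>\alpha_c$. For arbitrary switching, the variational problem can be solved.

\begin{thm}\label{thm:arb}
Let Assumption~\ref{ass} hold with $\cS=\cM^{\N}$ and $M\ge2$. Then $\alpha_c=1-1/M$ in the mode-dependent case, and $\alpha_c=M-1$ in the mode-independent case. In both cases, for every $\alpha>0$,
\[
\rho_*\longrightarrow\sqrt{(1-\alpha/\alpha_c)_+}\qquad\text{in probability}.
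\]
\end{thm}

We establish the two bounds of Theorem~\ref{thm:rate} separately, and then prove both theorems.

\subsection{Upper Bound}
The idea is to extract a switching law from a solution of the adjoint system. We say that a triple $(f,P,\Lambda)$ of nonnegative numbers \emph{obeys} a function $\zeta:(0,\infty)\to[1,\infty]$ if
\[
f^2-rP\le\Lambda^2/\zeta(r)\qquad\text{for all }r>0 .
\]
Below, $\theta$ ranges over probability vectors, and terms with $\theta_i=0$ are omitted.

\begin{lemma}\label{lem:split}
If finitely many triples $(f_i,P_i,\Lambda_i)$ obey functions $\zeta_i$, then their sum $(f,P,\Lambda)$ obeys $\zeta(r)=\inf_\theta\sum_i\theta_i\zeta_i(\theta_ir)$.
\end{lemma}
\begin{proof}
Fix $r>0$. We may assume that $f^2>rP$. Note that $f_i>0$ implies $\Lambda_i>0$, as is seen by letting the argument of $\zeta_i$ tend to zero. For $\lambda>0$, put $\theta_i=f_i^2/(rP_i+\lambda\Lambda_i)$ if $f_i>0$, and $\theta_i=0$ otherwise. By the Cauchy--Schwarz inequality,
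\[
\sum_i\theta_i\ge\frac{f^2}{rP+\lambda\Lambda}.
\]
So the sum exceeds one for small $\lambda$, and it tends to zero as $\lambda\to\infty$. Choose $\lambda$ such that it equals one. Then $f^2-rP\le\lambda\Lambda$. For $f_i>0$, the hypothesis at the point $\theta_ir$ gives
\[
\lambda\theta_i\Lambda_i=f_i^2-\theta_irP_i\le\Lambda_i^2/\zeta_i(\theta_ir).
\]
Hence $\lambda\sum_i\theta_i\zeta_i(\theta_ir)\le\Lambda$, and so $f^2-rP\le\lambda\Lambda\le\Lambda^2/\zeta(r)$.
\end{proof}

\begin{lemma}\label{lem:upper}
In a free system, every solution of \eqref{eq:adj} on $\cL_T$, $T\geq1$, satisfies
\[
\|p_\emptyset\|\le\gamma_T\sum_{|w|=T}\|p_w\|,\qquad\text{where }\gamma_T=\big(1+\sqrt{2/\alpha}\big)\,Z_{T-1}(\alpha)^{-1/2}.
\]
\end{lemma}
\begin{proof}
Let $\Lambda_v$ and $\Lambda_c$ be the sums of $\|p_w\|$ over the leaves at or below $v$ and $c$. Set $\zeta_w(r)=1/(1-r)_+$ at the leaves, and define upward
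\[
\zeta_c(r)=\inf_\theta\sum_{w\in c}\theta_w\zeta_w(\theta_wr),\qquad
\zeta_v(r)=\frac1{(1-r)_+}\inf_\theta\sum_c\theta_c\,\zeta_c(\theta_cr+\alpha).
\]
Read $\theta_c$ as $\pi(c|v)$ and $\theta_w$ as $\pi(w|c)$. The argument passed from $v$ to $w$ is then $\pi(w|v)r+\alpha\pi(w|c)$. This is the recursion \eqref{eq:q} for $\alpha q$, started from a positive value. Consequently $\zeta_v(r)\ge Z_{T-|v|}(\alpha)$ for all $r>0$.

We claim that $(\phi_v,\|p_v\|^2,\Lambda_v)$ obeys $\zeta_v$ for all $v\ne\emptyset$. At a leaf this follows from $\phi_v\le\|p_v\|=\Lambda_v$. Suppose that it holds at the children of $v$. Lemma~\ref{lem:split} and \eqref{eq:cell} give
\begin{equation}\label{eq:cellobey}
\|g_c\|^2+(\alpha-r)P_c\le\Lambda_c^2/\zeta_c(r)\qquad\text{for all }r>0 .
\end{equation}
In particular, $(\|g_c\|,P_c,\Lambda_c)$ obeys $\zeta_c(\cdot+\alpha)$. Apply Lemma~\ref{lem:split} again, now across the cells, and use \eqref{eq:node}. This proves the required inequality at $v$ for $r<1$. For $r\ge1$ it follows from $\phi_v\le\|p_v\|$.

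Finally, take $r=\alpha/2$ in \eqref{eq:cellobey} for the cells at the root. This gives $\|g_c\|^2+\frac\alpha2P_c\le\Lambda_c^2/Z_{T-1}(\alpha)$. By \eqref{eq:cell}, $\|p_\emptyset\|\le\sum_c(\sqrt{P_c}+\|g_c\|)$, and the lemma follows.
\end{proof}

\subsection{Lower Bound}
Lemma~\ref{lem:transfer} covers only a fixed horizon, whereas a lower bound on $\rho_*$ concerns all horizons at a fixed $n$. To bridge this gap we need a strict dissipation inequality whose storage function is nonnegative at the root. The next lemma prepares its coefficients.

\begin{lemma}\label{lem:prep}
Let $0<\rho<\varrho(\alpha+)$. For every sufficiently small $\eps\in(0,1)$, there are $\eta>0$, a switching law $\mu$, and numbers $r_v$ on the tree $\cT$ of nodes of positive $\mu$-probability, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $r_\emptyset=1$, and every other $w\in\cT$ satisfies $\mu(w|v)\ge\eta$ and
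\[
(1+\eps)\big(\mu(w|v)r_v+\alpha\mu(w|c)\big)\le r_w\le1-\eta .
\]
\item The weights defined by $\omega_\emptyset=1$ and $\omega_w=\omega_v(1+\eps)\mu(w|v)/(1-r_w)$ satisfy
\[
\sum_{|w|=k}\omega_w=O\big((1+\eps)^{2k}\rho^{-2k}\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\alpha<\beta<\beta'<\alpha'$ with $\rho<\varrho(\alpha')$. Fact~\ref{fact:law} gives a law $\pi$ with $Z_k(\pi,\alpha')\le\rho^{-2k}$ for all $k$. We work on its support, where necessarily $\alpha'q_v<1$.

Fix an integer $K>1/(\beta'-\beta)$. Put $r_v=\beta'q_v$ for $|v|\ge K$. For $|v|<K$, define upward $r_v=\sum_c(r_c-\beta)$, where $r_c=\sum_{w\in c}r_w$. By \eqref{eq:qcell} and induction,
\[
r_c>\beta,\qquad r_v\ge\beta'q_v+(K-|v|)(\beta'-\beta)\qquad(|v|<K).
\]
At the nodes of depth less than $K$, change the transition probabilities to $\tilde\pi(c|v)=(r_c-\beta)/r_v$ and $\tilde\pi(w|c)=r_w/r_c$. Keep those of $\pi$ elsewhere. Then, on every edge,
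\begin{equation}\label{eq:flow}
r_w\ge\tilde\pi(w|v)r_v+\beta\tilde\pi(w|c).
\end{equation}
We have $r_\emptyset>1$, while $r_v\le\beta'/\alpha'<1$ for $|v|\ge K$. Take a deepest node $v_0$ with $r_{v_0}\ge1$. Condition on $v_0$, make it the root by shift invariance, and lower $r_{v_0}$ to $1$. Inequality \eqref{eq:flow} is preserved, and all other $r_w$ are now bounded by a constant less than one.

Let $\eps$ satisfy $(1+\eps)^2(1+\alpha)\le1+\beta$. Choose $\eta>0$ such that $1-M\eta\ge1/(1+\eps)$ and $r_w\le1-\eta$ off the root. Delete every child with $\tilde\pi(w|v)<\eta$, together with its descendants, and renormalize. The resulting law $\mu$ satisfies $\mu(w|v)\le(1+\eps)\tilde\pi(w|v)$ and $\mu(w|c)\le(1+\eps)\tilde\pi(w|c)$. Since $\tilde\pi(w|v)r_v\le\tilde\pi(w|c)$, the left-hand side in (i) is at most
\[
\tilde\pi(w|v)r_v+\big((1+\eps)^2(1+\alpha)-1\big)\tilde\pi(w|c)\le r_w .
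\]
This proves (i). Outside finitely many nodes, $\tilde\pi$ has the transition probabilities of $\pi$, and $r\le\alpha'q$. Hence $\sum_{|w|=k}\omega_w\le C(1+\eps)^{2k}Z_{k+|v_0|}(\pi,\alpha')$ for a constant $C$, which proves (ii).
\end{proof}

\begin{lemma}\label{lem:lower}
Under Assumption~\ref{ass}, and with $\rho$ and $\eps$ as in Lemma~\ref{lem:prep}, w.h.p.\ $\rho_*\ge\rho/(1+\eps)$.
\end{lemma}
\begin{proof}
All nodes and cells in this proof are taken in $\cT$.

\textbf{Step 1: dissipation.} Consider \eqref{eq:tree} in a free system. Let $\Pi=\sum_jX_jX_j^*$, and define
\[
W_v=\|x_v\|^2-\frac{\|\Pi x_v\|^2}{r_v},\qquad e_v=\|x_v\|^2+\sum_c\mu(c|v)\|u_c\|^2 .
\]
Apply Fact~\ref{fact:key} with $V=L_j$, $a=(x_v,u_c)$ and $z=X_j^*x_v+\sqrt\alpha\,Y_j^*u_c$. This gives the first inequality below. The second follows from the Cauchy--Schwarz inequality and Lemma~\ref{lem:prep}(i):
\[
\frac{W_w}{1-r_w}\ge\|x_v\|^2+\|u_c\|^2-\frac{\|z\|^2}{r_w},\qquad
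(1+\eps)\frac{\|z\|^2}{r_w}\le\frac{\|X_j^*x_v\|^2}{\mu(w|v)r_v}+\frac{\|Y_j^*u_c\|^2}{\mu(w|c)} .
\]
Multiply the first inequality by $(1+\eps)\mu(w|v)\omega_v$ and sum over the children of $v$. Since $\sum_w\|X_j^*x_v\|^2\le\|\Pi x_v\|^2$ and $\sum_{w\in c}\|Y_j^*u_c\|^2\le\|u_c\|^2$, we obtain
\begin{equation}\label{eq:diss}
\sum_w\omega_wW_w\ge\omega_vW_v+\eps\,\omega_ve_v .
\end{equation}
Moreover, $-K_v\|x_v\|^2\le W_v\le\|x_v\|^2$, where $K_\emptyset=0$ and $K_v=K:=1/(\alpha\eta)$ for $v\ne\emptyset$.

\textbf{Step 2: transfer.} Fix an integer $T>2(K+2)/\eps$. For $v\in\cT$ and $1\le k\le T$, consider \eqref{eq:tree} on the subtree of height $k$ rooted at $v$. Let $y$ range over its non-leaf nodes and $y'$ over its leaves, and set
\[
F_{v,k}=K_v\|x_v\|^2+2\sum_{y'}\frac{\omega_{y'}}{\omega_v}\|x_{y'}\|^2-\frac\eps2\sum_y\frac{\omega_y}{\omega_v}\|x_y\|^2 .
\]
Summing \eqref{eq:diss} over the nodes $y$ shows that, in a free system,
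\[
F_{v,k}\ge\sum_{y'}\frac{\omega_{y'}}{\omega_v}\|x_{y'}\|^2+\frac\eps2\sum_y\frac{\omega_y}{\omega_v}e_y .
\]
Along each edge the weight is multiplied by a number in $[\eta,2/\eta]$. So $F_{v,k}$ is a linear function of the profile with uniformly bounded coefficients, and it is at least $\frac\eps2\eta^{T}$ on unit solutions. Only finitely many labelled subtrees occur. For each of them, apply Lemma~\ref{lem:transfer} to the infimum of the corresponding $F_{v,k}$, which is Lipschitz and homogeneous. We conclude that, w.h.p., $F_{v,k}\ge0$ for all $v$ and $k$ and all solutions of the random system.

\textbf{Step 3: infinite horizon.} On this event, take any controller and any $x_\emptyset\ne0$. Let $J_i=\sum_{|v|=i}\omega_v\|x_v\|^2$, with $J_i=0$ for $i<0$. Then
\[
\frac\eps2\,(J_i+\dots+J_{i+T-1})\le KJ_i+2J_{i+T}\qquad\text{for all }i\in\mathbb Z .
\]
For $i\ge0$ this is $\sum_{|v|=i}\omega_vF_{v,T}\ge0$. For $-T<i<0$ it is $F_{\emptyset,i+T}\ge0$, and for $i\le-T$ it is trivial. Summing over $i$ gives $\frac{\eps T}2\sum_iJ_i\le(K+2)\sum_iJ_i$. Since $J_0>0$, the choice of $T$ forces $\sum_iJ_i=\infty$.

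If the controller attains a rate $\hat\rho$, then $J_i=O\big(((1+\eps)\hat\rho/\rho)^{2i}\big)$ by Lemma~\ref{lem:prep}(ii). Hence $\hat\rho\ge\rho/(1+\eps)$.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
A nonzero solution of \eqref{eq:adj} on $\cL_T$ is nonzero at some leaf. By Lemma~\ref{lem:upper}, for every $\delta>0$ the function $(\gamma_T+\delta)\sum_{|w|=T}\|p_w\|-\|p_\emptyset\|$ therefore satisfies the hypothesis of Lemma~\ref{lem:transfer}. By Fact~\ref{fact:dual}, w.h.p.\ $\rho_*\le(\gamma_T+\delta)^{1/T}$. Since $\gamma_T^{1/T}\to\varrho(\alpha)$, the upper bound follows by taking $T$ large and then $\delta$ small.

The lower bound is trivial if $\varrho(\alpha+)=0$, and otherwise it follows from Lemma~\ref{lem:lower}. The monotone function $\varrho$ has at most countably many discontinuities.

Finally, let $\alpha<\alpha'<\beta<\alpha_c$. A law with $\beta q\le1$ gives $Z_T(\alpha')\le(1-\alpha'/\beta)^{-T}$, so $\varrho(\alpha')^2\ge1-\alpha'/\beta$. Let $\alpha'\downarrow\alpha$ and $\beta\uparrow\alpha_c$.
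\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arb}]
Let $N$ be the number of cells below a node, so that $N=M$ in the mode-dependent case and $N=1$ in the mode-independent case. A cell $c$ of depth $s+1$ has $M^{t-s}/N$ nodes $w$ of depth $t$ at or below it. For any law, the Cauchy--Schwarz inequality gives $\sum_w\pi(w|c)^2\ge N/M^{t-s}$. By \eqref{eq:qsum},
\[
\E_\pi\,q(t)\ge\bar q_t:=N\sum_{k=1}^tM^{-k}.
\]
For the uniform law, $q(t)=\bar q_t$ identically. As $\bar q_t$ increases to $N/(M-1)$, we get $\alpha_c=(M-1)/N$.

The function $(y_1,\dots,y_T)\mapsto\prod_t(1-\alpha y_t)_+^{-1}$ is log-convex and non-decreasing in each variable. By Jensen's inequality, the uniform law minimizes $Z_T(\cdot,\alpha)$. Thus $Z_T(\alpha)=\prod_{t\le T}(1-\alpha\bar q_t)_+^{-1}$ and $\varrho(\alpha)^2=(1-\alpha/\alpha_c)_+$. This function is continuous, so Theorem~\ref{thm:rate} gives convergence for every $\alpha>0$.
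\end{proof}

\begin{rem}
By \cite{newman}, the Lyapunov exponent of rank $\kappa n$ of a product of independent Gaussian matrices, normalized as here, tends to $\log\sqrt{1-\kappa}$. Theorem~\ref{thm:arb} can therefore be read as saying that each input removes $1/\alpha_c$ of the leading exponents.
\end{rem}

\section{Illustrative examples}\label{sec:ex}
Both examples are under Assumption~\ref{ass}, with $M\ge2$.

\begin{myexample}[Number of inputs needed for stabilization]
Consider arbitrary switching, and replace each $A_j$ by $gA_j$ with $g>1$. This multiplies $\rho_*$ by $g$. By Theorem~\ref{thm:arb}, the system is w.h.p.\ stabilizable if
\[
\alpha>\alpha_c\,(1-g^{-2}),
\]
and w.h.p.\ it is not stabilizable if the reverse strict inequality holds. For $M=2$ and $g=2$, the thresholds on $m/n$ are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & stabilization & fixed-time stabilization\\
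\hline
mode-dependent & $3/8$ & $1/2$\\
mode-independent & $3/4$ & $1$\\
\hline
\end{tabular}
\end{center}
For comparison, with Gaussian entries each mode taken alone is almost surely controllable from a single input.
\end{myexample}

\begin{myexample}[Dwell time]
Let $\cS$ consist of the signals whose switching instants are at least $\tau\ge1$ steps apart. The iterates \eqref{eq:d} decrease to the greatest fixed point of the recursion. If this fixed point is zero, then $d_\emptyset^T=0$ for large $T$. Otherwise it is positive at the root, by shift invariance. By Fact~\ref{fact:d}, $\beta\le\alpha_c$ exactly when it is nonzero.

Let $d$ be its value at the nonempty words after which a switch is allowed. Just after a switch there are $\tau-1$ forced steps, so the value there is $(d-(\tau-1)\beta)_+$. In the mode-dependent and mode-independent cases, respectively, the fixed-point equation reads
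\begin{align*}
d&=\min\big\{1,\ (d-\beta)_++(M-1)(d-\tau\beta)_+\big\},\\
d&=\min\big\{1,\ \big(d-\beta+(M-1)(d-(\tau-1)\beta)_+\big)_+\big\}.
\end{align*}
The first equation has a nonzero solution exactly when $(M-1)(1-\tau\beta)\ge\beta$. For the second, $\tau$ is replaced by $\tau-1$. The critical ratios are therefore given by
\[
\frac1{\alpha_c^D}=\tau+\frac1{M-1},\qquad\frac1{\alpha_c^I}=\tau-1+\frac1{M-1}.
\]
For this threshold, measuring the active mode is worth exactly one step of dwell time.
\end{myexample}

\section{Conclusions}\label{sec:concl}
For switched systems with i.i.d.\ entries and a number of inputs proportional to the dimension, we computed the limit of the minimal growth rate under arbitrary switching. For every closed, shift-invariant class of signals, we located the threshold for fixed-time stabilization, and we identified the limiting rate for all but countably many input ratios. Both depend on the class only through the predictability of the switching laws that it supports.

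These results are asymptotic and do not certify an individual plant. They also leave open whether fixed-time stabilization is possible at $\alpha=\alpha_c$, and whether $\varrho$ can be discontinuous. Further questions are whether static linear gains attain the limits \eqref{eq:headline} below the threshold, and how the formula changes when the controller has a preview of the switching signal.

\end{document}
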